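\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Column order and sequence length\\ in the inversion of the TKF91 model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how long sequences evolving under the TKF91 model at equilibrium must be for their true alignment to determine the tree. The answer depends on whether the order of the columns is supplied. Consider binary trees with $n$ leaves, diameter $O(\log n)$, and edge lengths in a fixed interval $[f,g]$, with the deletion rate scaled to one. From the homology structure, even with the letters, the mean length needed for a fixed failure probability has order $n^{2g/\ln 2-2}$ if $g>\ln 2$, and $\log^3 n$ if $g=\ln 2$. The lower bounds hold on balanced trees. If the columns are given in any order compatible with the unobserved ancestral sequences, then length $O(\log^3 n)$ suffices for every $g$. These upper bounds use exhaustive search. Given such an order, length $O(\log^7 n)$ suffices in polynomial time.
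\end{abstract}

\section{Introduction}

Sequences that evolve by insertions, deletions and substitutions are usually aligned before their tree is estimated. Suppose that the alignment is free of errors. How long must the sequences be for it to determine the tree?

For the TKF91 model \cite{tkf}, Thatte \cite{thatte} proved that long enough sequences determine the tree through their \emph{homology structure}, the partition of their characters into homologous classes. He asked whether a length polylogarithmic in the number $n$ of taxa could suffice, as it does for most trees under substitution models \cite{essw}. He also proposed estimating the tree from sequence lengths. Fan, Legried and Roch \cite{flr} later showed that a pair of lengths does not give a consistent estimate of distance.

An alignment contains a little more than a homology structure. The alignments
\[
\begin{pmatrix}\#&\#&-&\#\\ \#&-&\#&\#\end{pmatrix}
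\qquad\text{and}\qquad
\begin{pmatrix}\#&-&\#&\#\\ \#&\#&-&\#\end{pmatrix}
\]
have the same homologies, and the choice between them is normally treated as a convention \cite{lunter,thatte}. We show that such choices can reduce the required length from a power of $n$ to a power of $\log n$.

Earlier work leads one to expect a power of $n$ whenever edges are long. For the two-state symmetric substitution model, the required length changes from logarithmic to polynomial at the Kesten--Stigum threshold \cite{mossel,dmr,rs}. Mossel and Steel \cite{ms} found a similar transition in the random cluster model, at the point where an edge is cut with probability $1/2$. For unaligned sequences, under models close to TKF91, Daskalakis and Roch \cite{dr} proved that polynomial length suffices. Ganesh and Zhang \cite{gz} reduced this to polylogarithmic length for trees of polylogarithmic diameter whose edge lengths are discretized and lie below the Kesten--Stigum threshold.

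We consider binary trees with at most $D$ edges on any path and with edge lengths in $[f,g]$, the deletion rate being one. The process is at equilibrium with mean sequence length $L$, and the failure probability is fixed. Put $\alpha=g/\ln2-1$. We call an alignment of the leaves \emph{ancestral} if it comes from a true alignment of the sequences at all vertices by deleting the interior rows. For $2\log_2n\le D=O(\log n)$ and $n$ a power of two, we obtain the following bounds on the value of $L$ needed in the worst case.
\[
\begin{array}{l|ccc}
 & g<\ln2 & g=\ln2 & g>\ln2\\ \hline
\text{homology structure} & O(\log^2n) & \Theta(\log^3n) & \Theta(n^{2\alpha})\\
\text{ancestral alignment} & O(\log^2n) & O(\log^3n) & O(\log^3n)
\end{array}
\]
The main result is the gap in the last column. Its lower bound holds for every reversible substitution process, even when the letters are observed. Its upper bound holds even when an adversary chooses among the ancestral alignments. For general $D$ this upper bound is $O(D\log^2n)$, and caterpillar trees show that the exponent of $D$ cannot be lowered. We know of no earlier polylogarithmic bound for the TKF91 model that allows arbitrary bounded edge lengths.

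The upper bound returns to Thatte's idea of using lengths. The column order cuts the sequences into many corresponding windows. The lengths of a window behave like Brownian motion on the tree, the model for continuous characters in \cite{fel}, and their signal hardly decays along an edge. Block statistics and a branching process analysis of displacements were used in \cite{dr}, and averages of block statistics over clades in \cite{gz}. The statistics there are letter counts, whose signal decays exponentially. The threshold $\ln2$ is the one suggested by \cite{ms}, and hiding deep subtrees to obtain a lower bound goes back to \cite{mossel,ms}. Here one must also control the information in the lengths of those subtrees' sequences.

Section~\ref{model} fixes the model, and Section~\ref{clades} gives a criterion used in both upper bounds. Section~\ref{order} treats ancestral alignments. Sections~\ref{lower} and~\ref{upper} give the lower and upper bounds for homology structures. Caterpillars are treated in the Appendix.

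\section{The TKF91 model}\label{model}

A sequence begins with an immortal link, and each character has a link on its right. Every link inserts a new character on its right at rate $\lambda<1$. Every character is deleted, with its link, at rate $1$. The equilibrium length is geometric, with probabilities $(1-\lambda)\lambda^k$ and mean $L=\lambda/(1-\lambda)$. Letters change independently under a reversible Markov chain, whose stationary distribution also supplies the letters of initial and inserted characters.

The process runs at equilibrium on an unrooted binary tree with leaves $1,\dots,n$, where $n\ge4$. The edge lengths $t_e$ lie in $[f,g]$, with $0<f\le g$, and $d$ denotes the resulting metric. No path has more than $D$ edges, so $D\ge\log_2n$. We write $S_v$ for the sequence at a vertex $v$, $\ell_v$ for its length, and $\theta=e^{-g}$. The failure probability is $\delta\in(0,1)$. The symbols $c$ and $C$ denote positive constants that depend only on $f,g,\delta$ and may change from line to line. A method may use $f,g,\delta$ and $D$.

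Two characters are homologous if they are surviving copies of the same character. Let $\mathcal H^*$ be the homology structure of the sequences at all vertices. An alignment for $\mathcal H^*$ lists its classes as columns, in an order that agrees with every $S_v$. One exists, since the rows can be added one vertex at a time. Deleting its interior rows, and then its empty columns, gives an \emph{ancestral alignment}.

The following fact is essentially proved in the appendix of \cite{thatte}. We recall the reason.

\begin{lem}\label{root}
The law of $\mathcal H^*$ does not depend on the vertex chosen as root.
\end{lem}
\begin{proof}
Record the times and positions of the insertions and deletions on an edge. An insertion at a given position has rate $\lambda$, and the deletion that undoes it has rate $1$. The equilibrium probabilities of consecutive lengths also have ratio $\lambda$. The record is therefore reversible, and it determines the homologies across the edge. So the root can be moved across any edge.
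\end{proof}

Once a root is chosen, the \emph{family} of a character consists of the character itself, while it lives, and of the characters inserted by its link, by their links, and so on. Families evolve independently and occupy consecutive intervals, in the order of their founders. A founder survives for time $t$ with probability $e^{-t}$, and is then leftmost in its family.

Put $m=e^{-t/(L+1)}$ and $b=L(1-m)\le t$. By the solution of the model \cite{tkf,thatte}, the size $Z$ of a family at time $t$ is positive with probability $m/(1+b)$, and is then geometric on $\{1,2,\dots\}$ with mean $1+b$. The number $Z_0$ of descendants of the immortal link is geometric on $\{0,1,\dots\}$ with mean $b$. Hence
\begin{equation}\label{moments}
\E Z=m,\qquad \operatorname{Var}Z=(2L+1)m(1-m),\qquad \E Z^k\le k!\,(1+t)^{k-1}.
\end{equation}
For a sum $X$ of $y$ independent copies of $Z$, Bernstein's inequality \cite[Theorem~2.10]{blm} gives
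\begin{equation}\label{bern}
\P\Bigl(|X-ym|>2\sqrt{y(1+t)z}+(1+t)z\Bigr)\le2e^{-z}\qquad(z>0).
\end{equation}

\begin{lem}\label{lengths}
Fix $\epsilon>0$. If $L\ge C_\epsilon D\log n$, then with probability at least $1-\delta/2$ we have $\ell_1\ge\delta L/8$ and $|\ell_v-\ell_1|\le\epsilon\ell_1$ for all vertices $v$.
\end{lem}
\begin{proof}
The first inequality fails with probability at most $(\delta L/8+1)/(L+1)\le\delta/4$. Root the tree at leaf $1$ and condition on $\ell_1\ge\delta L/8$. Then $\ell_v$ is $Z_0$ plus a sum of $\ell_1$ copies of $Z$, with $t\le gD$ and $1-m\le gD/L$. Apply \eqref{bern} with $z=\ln(Cn/\delta)$, use $\P(Z_0\ge(1+t)z)\le e^{-z}$, and sum over $v$.
\end{proof}

\section{Clades common to two trees}\label{clades}

A \emph{clade} $A$ is the subtree on one side of an edge. That edge is its \emph{stem}, and the end of the stem outside $A$ is its \emph{base} $x_A$. We regard a clade as a rooted tree with labelled leaves and no edge lengths, and $|A|$ is its number of leaves. There are fewer than $4n$ clades. A \emph{pair of clades} will mean two disjoint clades that are not complementary.

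Let $(A,B,A',B')$ be four disjoint clades. We call the quadruple \emph{paired} if $x_A=x_B$. We call it \emph{crossed} if $x_A\ne x_B$, the paths $x_{A'}x_A$, $x_Ax_B$ and $x_Bx_{B'}$ are edge-disjoint, and the first and last of these paths have at most two edges each. Put
\[
d_0=d(x_A,x_B),\qquad d_1=d(x_A,x_{A'}),\qquad d_2=d(x_B,x_{B'}).
\]
Then
\begin{equation}\label{four}
\begin{array}{ll}
\text{paired:}& d_0=0,\quad d(x_{A'},x_{B'})\le d_1+d_2;\\[1mm]
\text{crossed:}& d_0\ge f,\quad d_1,d_2\le2g,\quad d(x_{A'},x_{B'})=d_0+d_1+d_2.
\end{array}
\end{equation}

Roch and Sly \cite{rs} distinguish two trees by many tests built on subtrees that the trees share. We need only one test, but it must use whole clades.

\begin{lem}\label{two}
Two distinct binary topologies on the same leaves have a quadruple of common clades that is paired in one and crossed in the other.
\end{lem}
\begin{proof}
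A cherry is a pair of leaves with a common neighbour. Repeatedly replace a cherry common to both trees by a single leaf. The trees remain distinct, so we end with trees $T,T'$ that have at least four leaves and no common cherry. Their leaves are common clades of the original trees. Let $T$ have $k$ cherries, and assume by symmetry that $T'$ has at least $k$.

Call an interior vertex of $T$ \emph{bare} if it is adjacent to no leaf. The interior vertices form a tree with $k$ leaves, in which the bare vertices are those of degree three. So there are $k-2$ bare vertices.

Call a leaf $A$ \emph{remote} if it lies in no cherry of $T$ and some branch at $x_A$ has no leaf within three edges of $x_A$. The first vertex $y$ of that branch is bare, and so are its two neighbours other than $x_A$. Thus $y$ determines $x_A$, and hence $A$. There are therefore at most $k-2$ remote leaves.

The cherries of $T'$ are disjoint, so one of them, $\{A,B\}$, contains no remote leaf. In $T$ we have $x_A\ne x_B$. The branch at $x_A$ containing neither $A$ nor $B$ has a leaf $A'$ within three edges of $x_A$. Indeed, if $A$ lies in a cherry of $T$ we take its partner, and otherwise we use that $A$ is not remote. Choose $B'$ likewise at $x_B$. The quadruple is paired in $T'$ and crossed in $T$.
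\end{proof}

A \emph{test} accepts or rejects each quadruple of disjoint rooted trees on subsets of the leaves, using only the quadruple and the data. A topology \emph{passes} if the test rejects all its paired quadruples and accepts all its crossed ones.

\begin{cor}\label{pass}
At most one topology passes a given test. If the true topology passes, it can therefore be found by exhaustive search.
\end{cor}

\section{Invertibility based on column order}\label{order}

This section is devoted to the following theorem, in which $g$ may be arbitrarily large.

\begin{thm}\label{main}
If $L\ge CD\log^2n$, there is a method that, with probability at least $1-\delta$, returns the true topology from every ancestral alignment. If $L\ge CD^5\log^2n$, there is such a method that runs in polynomial time.
\end{thm}

The proof has three steps.
\begin{enumerate}
\item We cut the alignment at a chosen character of one leaf. In a sequence $k$ edges away, every ancestral alignment places the cut within about $k$ characters of a position that the history determines.
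\item Between two cuts $W$ characters apart, the length changes along an edge $e$ with variance about $2Wt_e$. For large $W$ this exceeds the uncertainty in the cuts.
\item Averaging these lengths over a clade estimates the length at its base with variance $O(W)$, however deep the clade is. This gives a test for Corollary~\ref{pass}.
\end{enumerate}

\subsection*{The position of a cut}

Root the process at a leaf $o$. Take an alignment for $\mathcal H^*$ and cut it just after the column of the $y$th character of $S_o$. Let $P_v(y)$ be the number of characters of $S_v$ to the left of the cut. When $v$ is a leaf, this number can be read from the ancestral alignment. Let $\Phi_v(y)$ be the number of characters of $S_v$ that descend from the immortal link or from the first $y$ characters of $S_o$.

We enclose both numbers between bounds $V_v(y)$ and $U_v(y)$. Put $V_o=U_o=y$. For an edge from $u$ to $v$, directed away from $o$, call a character of $S_u$ a \emph{survivor} if it is still present in $S_v$. Let $V_v$ be the position in $S_v$ of the last survivor among the first $V_u$ characters of $S_u$, or $0$ if there is none. Let $U_v$ be the number of characters of $S_v$ that precede the first survivor after position $U_u$ of $S_u$, or $\ell_v$ if there is none. Both bounds are nondecreasing in $y$. Put $G_v=U_v-V_v$.

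\begin{lem}\label{cut}
For every alignment for $\mathcal H^*$, both $P_v(y)$ and $\Phi_v(y)$ lie between $V_v(y)$ and $U_v(y)$. If $v$ is $k\ge1$ edges from $o$ and $y\le\ell_o$, then
\[
\E\bigl[\exp(cG_v(y)/k)\mid\ell_o\bigr]\le2.
\]
\end{lem}
\begin{proof}
Suppose $V_u\le P_u\le U_u$. The survivor that defines $V_v$ is in a column to the left of the cut, and the survivor that defines $U_v$ is in a column to its right. Hence $V_v\le P_v\le U_v$. The same induction applies to $\Phi_v$, since families keep their order.

The characters in positions $(V_v,U_v]$ of $S_v$ descend from three parts of $S_u$. One part consists of the $G_u$ characters in positions $(V_u,U_u]$. The others are the runs extending left and right from this interval, each stopped at the first survivor or at the end of the sequence. The left run includes the immortal link if it reaches it. Given the history up to $u$, the three contributions are independent.

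By \eqref{moments}, we can choose $s_0>0$, depending only on $g$, so that on every edge $\E e^{s_0Z}\le1+\theta/2$, $\E e^{s_0Z_0}\le2$, and $\E e^{sZ}\le e^{s+Cs^2}$ for $0\le s\le s_0$. Then $\E[e^{s_0Z};\text{ the founder dies}]\le1-\theta/2$. So the number $I$ of descendants of either run satisfies
\[
\E e^{s_0I}\le2\sum_{j\ge0}(1-\theta/2)^j=4/\theta .
\]
Jensen's inequality gives $\E e^{sI}\le e^{Cs}$ for $0\le s\le s_0$. Therefore
\[
\E\bigl[e^{sG_v}\mid\text{history up to }u\bigr]\le\exp\bigl((s+Cs^2)G_u+Cs\bigr).
\]
Start with $s=c/k$ and apply this $k$ times, ending at $G_o=0$. If $c$ is small, the parameter stays below $2c/k\le s_0$, and the resulting bound is $e^{2Cc}\le2$.
\end{proof}

\subsection*{The estimator}

Let $A,B$ be a pair of clades. For a leaf $v$ of either clade, let $|v|$ be its depth below the root of that clade. Put $\omega(v)=2^{-|v|}$ on $A$, $\omega(v)=-2^{-|v|}$ on $B$, and $\omega(v)=0$ elsewhere. The weights sum to $1$ on $A$ and to $-1$ on $B$.

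For an edge $e$, let $c_e$ be the total weight on one side of $e$. Then $|c_e|=1$ on the two stems and on the path between the bases, $|c_e|=2^{-i}$ on an edge $i$ levels below a stem, and $c_e=0$ elsewhere. Thus
\begin{equation}\label{Delta}
\Delta(A,B):=\sum_ec_e^2t_e=\tau_A+\tau_B+d(x_A,x_B),
\end{equation}
where $\tau_A$ is the contribution of $A$ and its stem. It does not depend on $B$, and $f\le\tau_A\le g\sum_{i\ge0}2^i4^{-i}=2g$.

Fix $0<\epsilon<1$ and a large constant $C_1$. Put
\[
W=\lceil C_1\epsilon^{-2}D\log n\rceil,\qquad M=\lceil C_1\epsilon^{-2}\rceil,\qquad K=\lceil C_1\log n\rceil .
\]
Let $o$ be the leaf of least depth in $A$, with ties broken by label. Divide the first $K(M+2)W$ characters of $S_o$ into $K$ \emph{blocks} of $M+2$ \emph{windows}, each window having $W$ characters. In a given block, write the windows as $(y_{j-1},y_j]$ for $0\le j\le M+1$, and compute
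\begin{equation}\label{stat}
\frac1{2MW}\sum_{j=1}^MY_j^2,\qquad\text{where}\quad Y_j=\sum_v\omega(v)\bigl(P_v(y_j)-P_v(y_{j-1})\bigr).
\end{equation}
Let $\widehat\Delta(A,B)$ be the median of these $K$ values, or $0$ if $S_o$ is too short. It depends only on the ancestral alignment and on the rooted trees $A$ and $B$.

\begin{prop}\label{est}
Let $L\ge C\epsilon^{-4}D\log^2n$, where $C$ does not depend on $\epsilon$. With probability at least $1-\delta$,
\[
|\widehat\Delta(A,B)-\Delta(A,B)|\le\epsilon\,\Delta(A,B)
\]
for all pairs of clades of the true tree and all ancestral alignments.
\end{prop}
\begin{proof}
We choose $C_1$ first and then the constant in the hypothesis. The other constants in the proof depend on neither.

Fix $A,B$ and write $\Delta=\Delta(A,B)$. The assertion for this pair is an event determined by $\mathcal H^*$, so by Lemma~\ref{root} we may root the process at $o$. Condition on a value $\ell_o\ge K(M+2)W$, and consider one block.

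\emph{The main term.} For the $j$th window, let $X_v=\Phi_v(y_j)-\Phi_v(y_{j-1})$ be the size of its offspring at $v$. For an edge $e$ from $u$ to $v$, put $m_e=e^{-t_e/(L+1)}$ and $\xi_e=X_v-m_eX_u$. If the edges are listed outwards from $o$, the $\xi_e$ are martingale differences. By \eqref{moments} and $W\ge D$,
\[
\E X_u=W(1+O(D/L)),\qquad \E X_u^2\le CW^2,
\]
and consequently
\[
\E\xi_e^2=2t_eW(1+O(D/L)),\qquad \E\xi_e^4\le C\,\E X_u^2\le CW^2 .
\]
Take $c_e$ to be the weight on the side of $e$ away from $o$, and put $\Xi_j=\sum_ec_e\xi_e$. Burkholder's inequality, in the form $\|\sum_i\zeta_i\|_4^2\le C\sum_i\|\zeta_i\|_4^2$ for martingale differences $\zeta_i$, together with $t_e\ge f$, gives
\begin{equation}\label{Xi}
\E\Xi_j^2=2W\Delta\,(1+O(D/L)),\qquad \E\Xi_j^4\le C(W\Delta)^2 .
\end{equation}
The $\Xi_j$ are independent and identically distributed, since they concern different families.

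\emph{The error term.} We have $X_v=W+\sum_e(\xi_e-(1-m_e)X_u)$, where $e$ runs over the path from $o$ to $v$ and $u$ is the initial vertex of $e$. The weights sum to zero. So Lemma~\ref{cut} shows that, for every ancestral alignment, $|Y_j-\Xi_j|\le R_j$, where
\[
R_j=\sum_v|\omega(v)|\Bigl(G_v(y_{j-1})+G_v(y_j)+\sum_e(1-m_e)X_u\Bigr).
\]
If $v$ is $k_v$ edges from $o$, the expression in parentheses has $L^2$ norm at most $Ck_v$. This follows from Lemma~\ref{cut} and from $(1-m_e)\|X_u\|_2\le CW/L\le C$.

Let $r$ be the number of edges between $x_A$ and $x_B$. Then $k_v\le|o|+|v|+r+2$ and $|o|\le\log_2n$. Also $\sum_{v\in A}2^{-|v|}|v|\le\log_2n$, since this sum is the entropy of a distribution on at most $n$ points. The same holds for $B$. By Minkowski's inequality, $\|R_j\|_2\le C(\log n+r)$. Since $\Delta\ge f(r+2)$, $r\le D$ and $\log_2n\le D$, we get
\begin{equation}\label{R}
\E R_j^2\le C\Delta D\log n\le C\epsilon^2W\Delta/C_1 .
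\end{equation}

\emph{Good blocks.} Call the block \emph{good} if the following hold.
\begin{enumerate}
\item[(i)] At every vertex $v$, we have $\Phi_v(y_{-1})<V_v(y_0)$ and $U_v(y_M)<\Phi_v(y_{M+1})$.
\item[(ii)] $\sum_{j=1}^MR_j^2\le\epsilon^2MW\Delta/100$.
\item[(iii)] $\bigl|\sum_{j=1}^M\Xi_j^2-2MW\Delta\bigr|\le\epsilon MW\Delta/2$.
\end{enumerate}
Condition (i) holds at $v$ if $G_v(y_0)$ and $G_v(y_M)$ are less than $W/2$ and each of the two outer windows has offspring of size more than $W/2$ at $v$. By Lemma~\ref{cut} and \eqref{bern}, it therefore fails somewhere with probability at most $Cne^{-cW/D}$. Markov's inequality with \eqref{R} handles (ii), and Chebyshev's inequality with \eqref{Xi} handles (iii). For large $C_1$, a block is good with probability at least $0.9$.

In a good block, the triangle inequality in $\mathbb R^M$ shows that the square root of the statistic \eqref{stat} is within a factor $1\pm0.35\epsilon$ of $\sqrt\Delta$. So the statistic is within a factor $1\pm\epsilon$ of $\Delta$, for every ancestral alignment.

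Goodness depends only on the families of the characters in the block. To see this, proceed outwards from $o$. If (i) holds at $u$, it holds at the next vertex $v$ exactly when the survivors that define $V_v(y_0)$ and $U_v(y_M)$ exist and belong to those families. In that case, by monotonicity, those families determine all the $V_v(y_j)$ and $U_v(y_j)$, $0\le j\le M$, relative to $\Phi_v(y_{-1})$. They therefore determine whether (i) holds and, if it does, all the $R_j$.

Different blocks are thus good independently. By Hoeffding's inequality, more than half of them are good except with probability $e^{-0.32K}$. The sum of this bound over all pairs of clades is at most $\delta/2$. Finally, Lemma~\ref{lengths} shows that with probability at least $1-\delta/2$ every leaf has length at least $\delta L/16\ge K(M+2)W$.
\end{proof}

\subsection*{Identifying the tree}

Accept the quadruple $(A,B,A',B')$ if
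\[
\widehat\Delta(A,B)+\widehat\Delta(A',B')>\Bigl(1+\frac f{12g}\Bigr)\bigl(\widehat\Delta(A,A')+\widehat\Delta(B,B')\bigr).
\]
By \eqref{four} and \eqref{Delta}, the ratio of $\Delta(A,B)+\Delta(A',B')$ to $\Delta(A,A')+\Delta(B,B')$ is at most $1$ for a paired quadruple. For a crossed quadruple, the denominator is at most $12g$ and the numerator exceeds it by at least $2f$, so the ratio is at least $1+f/(6g)$. Proposition~\ref{est}, with a small constant $\epsilon$, shows that the true topology passes. Corollary~\ref{pass} gives the first part of Theorem~\ref{main}.

For the second part take $\epsilon=f/(4gD)$. When $A$ and $B$ are single leaves, $\Delta(A,B)$ is their distance, so all distances between leaves are estimated within $f/4$. Neighbour joining returns the true topology whenever all errors are less than half the shortest edge length \cite{atteson}. This proves Theorem~\ref{main}.

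\medskip
\noindent{\bf Remark.} The method does not need the homologies. Splitting every column into consecutive columns with one character each changes each $P_v(y)$ by at most $1$. This adds at most $4$ to $R_j$, and \eqref{R} remains valid.

\section{A lower bound for homology structures}\label{lower}

We now remove the column order. The data are the leaf sequences, with their letters, and their true homology structure. Recall that $\alpha=g/\ln2-1$, and put
\[
\Lambda(n)=\begin{cases}\log n&\text{if }g<\ln2,\\ \log^3n&\text{if }g=\ln2,\\ n^{2\alpha}&\text{if }g>\ln2.\end{cases}
\]
The \emph{balanced tree} with $n=2^H$ leaves consists of two complete binary trees of height $H-1$, with their roots joined by an edge. Its diameter is $2H-1$.

\begin{thm}\label{low}
Let $g\ge\ln2$, let $n$ be a sufficiently large power of two, and let $L\le c\Lambda(n)$. For every method that uses only the leaf sequences and their homology structure, there is a labelling of the balanced tree, with all edge lengths $g$, on which the method succeeds with probability at most $\delta$.
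\end{thm}

We shall find many clades that share no character with the rest of the tree. Their positions can then be inferred only from the lengths at their roots. We show that these lengths carry too little information.

Let $q_h$ be the probability that a character at a vertex of height $h$ survives in some leaf below it. Then $q_0=1$ and $q_{h+1}=2\theta q_h-\theta^2q_h^2$, so
\begin{equation}\label{q}
\frac1{q_{h+1}}\ge\frac1{2\theta q_h}+\frac14,\qquad\text{whence}\qquad \frac1{q_h}\ge\max\Bigl(2^{\alpha h},\,1+\frac h4\Bigr).
\end{equation}
In particular $q_h$ is decreasing. Put $\eta=\delta/9$ and $\kappa=\eta\ln2/20$. We prove the conclusion of the theorem whenever there are integers $h\ge4$ and $s\ge s_0(g,\delta)$ with
\begin{equation}\label{cond}
h+4s\le H-1\qquad\text{and}\qquad Lq_h^2\le\kappa s .
\end{equation}
By \eqref{q}, this suffices. For $g>\ln2$ take $s=s_0$ and $h=H-1-4s_0$. For $g=\ln2$ take $s=\lfloor H/8\rfloor$ and $h=\lfloor H/2\rfloor-1$.

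\subsection*{A family of trees}

Root the process at a vertex $\rho$ of height $h+4s$. It has $M=2^s$ descendants of height $h+3s$. Below the $i$th of these choose a vertex $a_i$ of height $h$, with parent $p_i$. Call the subtree below $a_i$ the $i$th \emph{slot}. Fix the labels of all leaves outside the slots. Take $M$ labelled complete binary trees of height $h$ on the remaining labels, and assign them to the slots by a uniformly random bijection $\sigma$.

Different bijections give different topologies, because each slot is identified by the fixed clade next to it. It is enough to bound the probability of success averaged over $\sigma$. Write $q=q_h\le1/2$.

\subsection*{Many slots are isolated}

Put $R=\sqrt{8gs(L+1)/\eta}$. Call slot $i$ \emph{regular} if
\[
\ell_{p_i}+1\ge\eta(L+1)\qquad\text{and}\qquad|\ell_{a_i}-\ell_\rho|\le R .
\]
The first condition fails with probability at most $\eta$. Lengths at distance $t$ have variance $L(L+1)$ and correlation $e^{-t/(L+1)}$, so their mean squared difference is at most $2Lt$. Taking $t=4sg$ shows that the second condition also fails with probability at most $\eta$.

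Let $F_i$ count the characters at $a_i$ that are homologous to a character in some leaf outside all the slots. The subtrees hanging from the path between $a_i$ and the central edge have height at least $h$. Their roots are $2,3,\dots$ edges from $a_i$, with one extra subtree for the other half of the tree. Since $\theta\le1/2$, Lemma~\ref{root} gives
\[
\E F_i\le Lq\Bigl(\theta^2+\sum_{j\ge2}\theta^j\Bigr)\le Lq .
\]
By two applications of Markov's inequality, with probability at least $1-6\eta$ at least $M/2$ slots are regular and have $F_i\le Lq/\eta$.

Condition on the history on all edges that are not below any $a_i$. This determines the $F_i$ and the regular slots. For each of the slots just found, independently, the probability that all its $F_i$ characters die before reaching its leaves is
\[
(1-q)^{F_i}\ge\exp(-2Lq^2/\eta)\ge M^{-1/10}.
\]
For large $s$, this happens in at least $k=\lceil M^{4/5}\rceil$ of these slots, except with probability $\eta$.

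Distinct vertices $a_i$ are at least $6s$ edges apart. So the expected number of homology classes that meet the leaves of two slots is at most $M^2Lq^2\theta^{6s}\le\kappa s2^{-4s}\le\eta$.

Call a slot \emph{isolated} if no class meets both its leaves and the other leaves. We have shown that, with probability at least $1-8\eta$, there is a set of $k$ slots that are all regular and isolated.

\subsection*{The lengths do not locate the isolated slots}

For time $g$ we have $\P(Z=0)\ge(1-\theta)/2$ and $\P(Z=1)\ge\theta^2$. So $Z$ is a mixture in which a fair coin on $\{0,1\}$ has weight at least $c$. A sum of $j$ fair coins has point probabilities at most $(j+1)^{-1/2}$. Averaging over the binomial number of coins gives
\begin{equation}\label{anti}
\max_y\P(\ell_{a_i}=y\mid\ell_{p_i})\le C(\ell_{p_i}+1)^{-1/2}.
\end{equation}

Fix a set $J$ of $k$ slots. Define modified data by splitting each observed class into its parts in the individual slots of $J$ and its remaining part. Whenever a class is split, redraw the letters of its parts independently from their marginal laws. If all slots in $J$ are isolated, the data are unchanged. We bound the probability $\pi_J$ that all slots in $J$ are regular and the method succeeds on the modified data.

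Condition on the history on all edges other than the edges $p_ia_i$ and those below $a_i$, for $i\in J$. Condition also on $\sigma$ outside $J$ and on the letters of the modified data outside $J$. There remain $k$ labelled clades and $k!$ equally likely ways to place them. We may assume that the first condition of regularity holds throughout $J$.

Let $\mathbf y$ list the lengths at the roots of these $k$ clades, indexed by clade rather than by slot. Given $\mathbf y$, the modified data inside the clades are independent, and the law for each clade depends only on its own entry of $\mathbf y$. Here we use the stationarity of the letters. So, given $\mathbf y$, the law of the modified data does not depend on the placement. The conditional success probabilities of the $k!$ placements therefore sum to at most one.

Regularity allows at most $(2R+1)^k$ values of $\mathbf y$. By \eqref{anti}, each value has probability at most $(C/\sqrt{\eta(L+1)})^k$ under each placement. Consequently
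\[
\pi_J\le\frac1{k!}\Bigl(\frac{C(2R+1)}{\sqrt{\eta(L+1)}}\Bigr)^k\le\frac{(C\sqrt s)^k}{k!}.
\]
Summing over $J$, the probability of success on the original data is at most
\[
8\eta+\binom Mk\frac{(C\sqrt s)^k}{k!}\le8\eta+\bigl(e^2C\sqrt s\,M^{-3/5}\bigr)^k\le9\eta
\]
for large $s$. This proves Theorem~\ref{low}.

\section{Attaining the lower bound}\label{upper}

The next theorem applies to every tree shape. It shows that Theorem~\ref{low} is sharp up to a constant factor.

\begin{thm}\label{up}
If $L\ge C(D\log n+\Lambda(n))$, there is a method that returns the true topology from the homology structure alone with probability at least $1-\delta$.
\end{thm}

\subsection*{Survival in a clade}

Let $w_A$ be the probability that a character at $x_A$ survives in some leaf of the clade $A$. Let $\bar w_A\le w_A$ be the same probability when all edges have length $g$. It depends only on the rooted tree $A$. The first part of the next lemma is a resistance estimate of the kind introduced by Lyons \cite{lyons}.

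\begin{lem}\label{surv}
The number $1/\bar w_A$ is at most $C$, $\;2+\log_2|A|$, or $C|A|^\alpha$, according as $\alpha<0$, $\alpha=0$ or $\alpha>0$. If $\alpha>0$, then at most $Cnu^{1/\alpha}$ clades have $\bar w_A\le u$.
\end{lem}
\begin{proof}
Put $r_A=1/\bar w_A-1$ and $\beta=e^g-1$. A leaf has $r_A=\beta$. If $A$ has children $A_1,A_2$, with values $r_1,r_2$, then $\bar w_A=\theta(1-(1-\bar w_{A_1})(1-\bar w_{A_2}))$. This gives
\[
r_A=\beta+\frac{e^gr_1r_2}{1+r_1+r_2}\le\beta+2^\alpha\sqrt{r_1r_2}.
\]
For $\alpha<0$, induction gives $r_A\le\beta/(1-2^\alpha)$. For $\alpha=0$ it gives $r_A\le1+\log_2|A|$, since $\beta=1$ and $|A_1||A_2|\le|A|^2/4$. For $\alpha>0$ put $\gamma=\beta/(2^\alpha-1)$. Then $r_A+\gamma\le2^\alpha\sqrt{(r_1+\gamma)(r_2+\gamma)}$, and induction gives $r_A+\gamma\le(\beta+\gamma)|A|^\alpha$.

For the count we may assume $u<\theta^2$. If $\bar w_A\le u$, then $A$ has four grandchildren, each with $\bar w\le u/\theta^2$. Each therefore has at least $s=cu^{-1/\alpha}$ leaves. So all three branches at the root of a child of $A$ have at least $s$ leaves.

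The edges with at least $s$ leaves on both sides form a subtree with at most $n/s$ ends. Hence there are at most $n/s$ vertices with three such branches. Each of these vertices is the root of a child of at most six clades.
\end{proof}

\subsection*{Counting shared characters}

For a pair of clades, let $N(A,B)$ be the number of homology classes that meet the leaves of both. Every such class contains a character of the sequence at $x_A$. Rooting the process there shows that, given $\ell_{x_A}$, the count is binomial with parameters $\ell_{x_A}$ and
\[
p(A,B)=w_Aw_Be^{-d(x_A,x_B)}.
\]
Fix a small constant $\epsilon=\epsilon(f,g)$. We claim that, with probability at least $1-\delta$, all pairs of clades satisfy
\begin{equation}\label{counts}
|N(A,B)/\ell_1-p(A,B)|\le\epsilon\bigl(p(A,B)+\bar w_A\bar w_B\bigr).
\end{equation}

Apply Lemma~\ref{lengths} with $\epsilon/4$. It then suffices to prove \eqref{counts} with $\ell_{x_A}$ in place of $\ell_1$ and $\epsilon/2$ in place of $\epsilon$, for those pairs with $\ell_{x_A}\ge\delta L/16$. By Bernstein's inequality for the binomial distribution, the total probability of failure is at most
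\begin{equation}\label{union}
2\sum_{A,B}\exp(-cL\bar w_A\bar w_B).
\end{equation}
For $\alpha\le0$, this is at most $\delta/2$ by Lemma~\ref{surv} and $L\ge C\Lambda(n)$.

For $\alpha>0$, write $\bar w_A=c_0n^{-\alpha}z_A$, with $c_0$ chosen so that every $z_A\ge1$. At most $Cz^{1/\alpha}$ clades have $z_A\le z$. Since $z_Az_B\ge(z_A+z_B)/2$, the sum \eqref{union} is at most
\[
2\Bigl(\sum_{j\ge1}C(j+1)^{1/\alpha}e^{-\Gamma j}\Bigr)^2,\qquad\text{where }\Gamma=cLn^{-2\alpha}.
\]
This is at most $\delta/2$ once $\Gamma$ is a large enough constant. The claim follows.

\subsection*{The test}

Put $N^\pm(A,B)=\max(0,\,N(A,B)/\ell_1\pm\epsilon\bar w_A\bar w_B)$. Accept $(A,B,A',B')$ if
\[
N^-(A,A')\,N^-(B,B')>e^f\,N^+(A,B)\,N^+(A',B').
\]
When \eqref{counts} holds, every pair of clades satisfies
\[
N^-\le(1+\epsilon)p,\qquad N^+\ge(1-\epsilon)p,\qquad|N^\pm-p|\le3\epsilon w_Aw_B .
\]

For a paired quadruple, \eqref{four} gives $p(A,A')p(B,B')\le p(A,B)p(A',B')$. The quadruple is therefore rejected if $(1+\epsilon)^2\le e^f(1-\epsilon)^2$.

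For a crossed quadruple, divide both sides of the test by $w_Aw_Bw_{A'}w_{B'}$. The left side is at least $(e^{-d_1}-3\epsilon)(e^{-d_2}-3\epsilon)$. The right side is at most $e^f(e^{-f}+3\epsilon)(e^{-f-d_1-d_2}+3\epsilon)$. At $\epsilon=0$ the first bound exceeds the second by at least $(1-e^{-f})e^{-4g}$, so the quadruple is accepted when $\epsilon$ is small.

Thus the true topology passes, and Corollary~\ref{pass} proves Theorem~\ref{up}.

\section{Discussion}

For homology structures on trees of logarithmic diameter, Thatte's question has a sharp answer: polylogarithmic length suffices in the worst case exactly when $g\le\ln2$. For ancestral alignments on the same trees, it suffices for every $g$.

The difference matters when methods are assessed by simulation. A simulation that keeps one list of columns for the whole tree, and inserts each new column between those of its neighbours, produces an ancestral alignment. Suppose that $g>\ln2$ and $C\log^3n\le L\le cn^{2\alpha}$. By Theorem~\ref{main}, this alignment determines the balanced tree with high probability. By Theorem~\ref{low}, no alignment computed from the sequences does so for all labellings, even if the aligner is told every homology. A method tested on simulated true alignments may therefore have access to information that no aligner could supply.

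Several questions remain. We have not determined the best power of $\log n$ in Theorem~\ref{main}. We do not know whether the first bound of that theorem, or the bound of Theorem~\ref{up}, can be attained in polynomial time on all trees. It would also be interesting to treat insertions and deletions of longer segments, which destroy the independence of families used here.

\section*{Appendix: Trees of large diameter}

Both upper bounds contain a factor $D$. Ganesh and Zhang \cite{gz} remark that sequences may become nearly empty on very deep trees. For the TKF91 model at equilibrium, this effect shows that $D$ cannot be replaced by a smaller power of $D$. Recall that the \emph{caterpillar} is the binary tree whose interior vertices form a path, called the spine. It has diameter $n-1$.

\begin{prop}
Let $g>0$, let $n$ be large, and let $L\le cn/\log n$. Suppose that an ancestral alignment is chosen without reference to the leaf labels. For every method there is a labelling of the caterpillar, with all edge lengths $g$, on which it succeeds with probability at most $\delta$.
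\end{prop}
\begin{proof}
Fix the labels of the two end cherries, and label the other leaves uniformly at random. Choose $k$ with $1/k!\le\delta/2$. If at least $k$ of these other leaves have empty sequences, then permuting their labels changes the topology but not the data. The conditional probability of success is then at most $1/k!$. It remains to show that there are $k$ such leaves with probability at least $1-\delta/2$.

Root the process at one end of the spine, and extend the caterpillar indefinitely at the other end. Along the spine, the length is a birth and death chain with rates $\lambda(j+1)$ and $j$ in state $j$. If $\pi$ is its equilibrium law, the mean time to pass from $j$ to $j-1$ is $\pi[j,\infty)/(j\pi(j))=(L+1)/j$. By Jensen's inequality, the mean time to reach $0$ from equilibrium is at most $(L+1)(1+\ln(L+1))$.

Whenever the chain is at $0$, the leaf attached to the next spine vertex is empty with conditional probability at least $e^{-2g}$. The mean length at that vertex is at most $g$, so the mean time from there to $0$ is at most $g(L+1)$. Repeating this trial, the mean distance along the spine needed to find $k$ empty leaves is at most
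\[
(L+1)(1+\ln(L+1))+ke^{2g}g(L+2).
\]
For small $c$ and large $n$, this is less than $\delta g(n-4)/2$. Markov's inequality completes the proof.
\end{proof}

\end{document}
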